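\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-1}

\usepackage{amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\EXC}{{\rm EXC}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A short proof of the doubly infinite separation of quantum information and communication}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In the exclusion game, Alice holds an $n$-bit string and sends one message to Bob, who must rule out one value of the $m$ bits he is asked about. Liu, Perry, Zhu, Koh, and Aaronson [Phys. Rev. A {\bf 93}, 012347 (2016)] separated quantum information complexity from quantum communication complexity through an $\Omega(\log n)$ lower bound for this game, with zero error, no shared entanglement, and $m\in\tilde o(n)$. We prove their theorem by a short dimension count that uses only elementary linear algebra. In the same model the count gives a lower bound of $n-\log_2\sum_{i<m}\binom ni$ qubits for every $m$. This bound is linear in $n$ when $m\le\alpha n$ for a constant $\alpha<1/2$, and a classical strategy attains it to within $\log_2 n+1$ bits.
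\end{abstract}

\maketitle

\section{Introduction}

Communication complexity \cite{yao} measures how long the messages of distributed parties must be if they are to complete a task. Information complexity measures how much those messages must reveal about the inputs. For quantum messages the two can be very far apart.

An example is the exclusion game of Perry, Jain, and Oppenheim (PJO) \cite{pjo}. Alice has a string $x\in\{0,1\}^n$, and Bob has a set $y$ of $m$ positions. After one message from Alice, Bob must name an $m$-bit string that differs from the restriction of $x$ to $y$. PJO found a zero-error quantum strategy whose information cost tends to zero when $m\in\omega(\sqrt{n\log n})$. The main theorem of Liu, Perry, Zhu, Koh, and Aaronson \cite[Theorem 2]{liu} states that, for $m\in\tilde o(n)$, every zero-error strategy without shared entanglement sends $\Omega(\log n)$ qubits. Thus one complexity vanishes while the other diverges, a gap they named doubly infinite.

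The proof in Ref.~\cite{liu} is by classical simulation. It purifies the message, rounds and renormalizes its amplitudes, bounds the resulting change in Bob's outcome probabilities, and then invokes the classical information lower bound of PJO. Its final estimate takes $m\in O(n^\beta)$ for a constant $\beta<1$, although $\tilde o(n)$ also contains functions such as $n2^{-\sqrt{\log n}}$. We are not aware of a later proof or improvement.

In this paper we prove the theorem with no simulation, no approximation, and no classical lower bound. The zero-error condition is a polynomial identity in the bits of $x$. Since Bob's measurement operators sum to the identity matrix, this polynomial is monic. It can therefore be used to eliminate all monomials of degree $m$ or more, and counting the remaining monomials gives the bound. The complete argument is Lemma~\ref{rank} and Theorem~\ref{main} below.

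The conclusion is also stronger. For $m\le\alpha n$ with a constant $\alpha<1/2$, a range that covers $\tilde o(n)$, zero error requires $\Omega(n)$ qubits. Reference~\cite{liu} asked whether its logarithmic bound is tight, and Refs.~\cite{pjo,liu} asked whether quantum messages can give a superexponential saving when $m$ is linear in $n$. In this range both answers are negative: the zero-error quantum and classical communication complexities have ratio tending to one. This contrasts with other exclusion tasks, where quantum messages do save exponentially \cite{hb,roy}. We also recover the logarithmic bound of Ref.~\cite{liu} for small nonzero error.

The method comes from extremal set theory. For $1\times1$ matrices, Lemma~\ref{rank} is the Sauer--Shelah lemma \cite{vc,sauer,shelah}, and our proof becomes Smolensky's proof of it by degree reduction \cite{smolensky}; an earlier linear-algebraic proof is due to Frankl and Pach \cite{fp}. What we add is the observation that a quantum measurement supplies the monic polynomial that this method needs, now with matrix coefficients.

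\section{Complexities of communication tasks}

We follow the model and notation of Ref.~\cite{liu}. Protocols consist of one message from Alice to Bob, and local resources are unlimited. The players share no entanglement, except in Corollary~\ref{ent}. We write $\bar Q_{CC}$ and $\bar C_{CC}$ for the least number of qubits and of bits, respectively, with which a task can be won. Messages are padded to a common length. (Letting Bob see a variable length at most doubles the dimension of the message space.)

The information cost of a protocol with message $M$ is the supremum of $I(X:M|Y)$ over all distributions of the inputs $X,Y$. Its infimum over winning quantum protocols is $\bar Q_{IC}$. A gap between two complexities is \emph{doubly infinite} if one tends to zero and the other to infinity.

Logarithms are to base two, and $H$ is the binary entropy function. About the class $\tilde o(n)$ we use only that it is contained in $o(n)$.

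\section{Exclusion game}

Let $1\le m\le n$. In the game $\EXC_{n,m,\gamma}$, Alice receives $x\in\{0,1\}^n$ and Bob receives $y\subseteq[n]$ with $|y|=m$. Bob outputs $z\in\{0,1\}^y$, and he errs if $z$ equals the restriction $x_y$ of $x$ to $y$. The probability of error must be at most $\gamma$ for each pair $(x,y)$.

A strategy with $q$ qubits consists of density matrices $\rho_x$ of dimension $d=2^q$ and, for each $y$, positive semidefinite matrices $P^y_z$ such that
\begin{equation}\label{model}
\sum_{z}P^y_z=I,\qquad \tr\big(P^y_{x_y}\rho_x\big)\le\gamma .
\end{equation}
This description includes private randomness. When $\gamma=0$, shared randomness does not help: there are finitely many inputs, so some fixed value of the randomness wins on all of them.

For $m\ge2$, the PJO strategy gives
\begin{equation}\label{ic}
\bar Q_{IC}(\EXC_{n,m,0})\le \frac{n}{m^2}\log(em^2).
\end{equation}
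We verify this in Appendix~\ref{app:pjo}, so that both sides of the separation are proved here.

Our bounds are expressed through
\begin{equation}
B=\sum_{i=0}^{m-1}\binom ni ,
\end{equation}
the number of subsets of $[n]$ with fewer than $m$ elements.

\section{Zero-error quantum communication complexity}

The lower bound rests on the following fact about matrices.

\begin{lem}\label{rank}
Let $\rho_x$, for $x\in\{0,1\}^n$, be complex $d\times d$ matrices. Suppose that for every $y\subseteq[n]$ of size $m$ there are $d\times d$ matrices $P^y_z$, for $z\in\{0,1\}^y$, with $\sum_zP^y_z=I$ and $P^y_{x_y}\rho_x=0$ for all $x$. Then
\[
\sum_x\rank\rho_x\le dB .
\]
\end{lem}

\begin{proof}
Write $x^S=\prod_{i\in S}x_i$, and let $r_j(x)$ be the $j$th row of $\rho_x$. Let $W$ be the complex span of the $dB$ vector-valued functions $x\mapsto x^Sr_j(x)$ with $|S|<m$ and $j\in[d]$.

For all $x$ and $y$,
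\begin{equation}\label{key}
\sum_{z\in\{0,1\}^y}\Big(\prod_{i\in y}(x_i+z_i-1)\Big)P^y_z\rho_x=0,
\end{equation}
because the product vanishes if $z\ne x_y$, and $P^y_z\rho_x$ vanishes if $z=x_y$. Expand the products into monomials. The coefficient of $x^y$ is $\sum_zP^y_z=I$, so
\begin{equation}\label{reduce}
x^y\rho_x=\sum_{S\subsetneq y}x^SA^y_S\,\rho_x
\end{equation}
for some matrices $A^y_S$ that do not depend on $x$.

Given $T\subseteq[n]$ with $|T|\ge m$, choose $y\subseteq T$ of size $m$ and multiply Eq.~\eqref{reduce} by $x^{T\setminus y}$. Its $j$th row then expresses $x^Tr_j$ as a linear combination of functions $x^Ur_k$ with $|U|<|T|$. By induction on $|T|$, every $x^Tr_j$ lies in $W$.

The indicator function $\delta_a$ of a point $a\in\{0,1\}^n$ is a linear combination of monomials, so every $\delta_ar_j$ lies in $W$. For fixed $a$ these functions span a space of dimension $\rank\rho_a$, and for different $a$ they have disjoint supports. Hence $\sum_a\rank\rho_a\le\dim W\le dB$.
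\end{proof}

\begin{thm}\label{main}
For all $1\le m\le n$,
\[
\bar Q_{CC}(\EXC_{n,m,0})\ge n-\log B .
\]
If $m\le\alpha n$ with $0<\alpha<1/2$, the right-hand side is at least $(1-H(\alpha))n$. In particular, for $m\in\tilde o(n)$, the complexity is $n-o(n)$, and so it is in $\Omega(\log n)$.
\end{thm}

\begin{proof}
For positive semidefinite $P$ and $\rho$, the number $\tr(P\rho)$ is the squared Frobenius norm of $P^{1/2}\rho^{1/2}$. Thus $\tr(P\rho)=0$ implies $P\rho=0$, and Lemma~\ref{rank} applies to any zero-error strategy with $q$ qubits. Each $\rho_x$ has rank at least one, so $2^n\le2^qB$.

If $m\le\alpha n$, then $\alpha^i(1-\alpha)^{n-i}\ge2^{-H(\alpha)n}$ for every $i<m$. The binomial theorem now gives $1\ge B\,2^{-H(\alpha)n}$. When $m\in o(n)$, we may take $\alpha$ arbitrarily small.
\end{proof}

Alice can always send all of $x$, so Theorem~\ref{main} and Eq.~\eqref{ic} give the separation.

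\begin{cor}\label{gaps}
Let $m\in\omega(\sqrt{n\log n})$ and $m\le\alpha n$ for a constant $\alpha<1/2$. For $\EXC_{n,m,0}$, the complexity $\bar Q_{IC}$ tends to zero, while $\bar Q_{CC}$ and $\bar C_{CC}$ are in $\Theta(n)$. The gap between $\bar Q_{IC}$ and $\bar Q_{CC}$ is doubly infinite.
\end{cor}

This completes the proof of the main result. The remaining statements are extensions. The first uses the ranks in Lemma~\ref{rank}.

\begin{cor}\label{ent}
If the players share any finite-dimensional entangled state, a strategy for $\EXC_{n,m,0}$ still needs at least $(n-\log B)/2$ qubits.
\end{cor}

\begin{proof}
Let $\rho_x$ be the joint state of the $q$ message qubits and Bob's share $E$ of the entangled state. Its marginal on $E$ does not depend on $x$. Restrict $E$, and Bob's measurements, to the support of this marginal, and let $k$ be its dimension. Each eigenvector of $\rho_x$ has Schmidt rank at most $2^q$, so $k\le2^q\rank\rho_x$. Lemma~\ref{rank} with $d=2^qk$ gives $2^{n-q}k\le2^qkB$.
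\end{proof}

\section{Robustness against error}

Corollary 6 of Ref.~\cite{liu} extends the logarithmic bound to $\gamma\le(n+1)^{-m}$. For $n\ge3$ this is contained in the next theorem. We borrow from Ref.~\cite{liu} the idea of rounding the message, but the precision we need does not depend on $m$.

\begin{thm}\label{error}
Let $m\le\alpha n$ for a constant $\alpha<1/2$, and let $\gamma\le2^{-(m+1)}$. A strategy without shared randomness or entanglement that errs with probability at most $\gamma$ on each input pair sends at least $\frac12\log n-O(\log\log n)$ qubits.
\end{thm}

\begin{proof}
Take a strategy as in Eq.~\eqref{model}. Round the real and imaginary part of each entry of $\rho_x$ down to a multiple of $1/(3d^2)$, and group together the strings $x$ that give the same result. There are at most $(6d^2+1)^{2d^2}$ groups. Two states from one group differ by at most $\sqrt2/(3d)$ in Frobenius norm, and hence in operator norm.

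Fix a group $G$, a state $\sigma$ belonging to it, and a set $y$. Suppose that every $z\in\{0,1\}^y$ equals $x_y$ for some $x\in G$. Comparing $\sigma$ with that $\rho_x$ for each $z$ gives
\[
1=\sum_z\tr(P^y_z\sigma)\le2^m\gamma+\frac{\sqrt2}{3d}\sum_z\tr P^y_z\le\frac12+\frac{\sqrt2}{3},
\]
which is false. So for each $y$ some pattern $z(y)$ does not occur in $G$. Apply Lemma~\ref{rank} to $1\times1$ matrices, with the indicator of $x\in G$ in place of $\rho_x$ and the indicator of $z=z(y)$ in place of $P^y_z$. It gives $|G|\le B$. Therefore
\[
2d^2\log(6d^2+1)\ge n-\log B\ge(1-H(\alpha))n,
\]
so $d^2\in\Omega(n/\log n)$.
\end{proof}

The one-bit strategy that Ref.~\cite{liu} describes for $\gamma=2^{-(m+1)}$ has its error averaged over the inputs, so it does not conflict with Theorem~\ref{error}.

\section{Compressing communication}

Theorem~\ref{main} is nearly attained by a classical strategy, built from the standard random covering code \cite{covering}.

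\begin{thm}\label{tight}
For all $1\le m\le n$, the game $\EXC_{n,m,0}$ satisfies
\[
n-\log B\le\bar Q_{CC}\le\bar C_{CC}\le n-\log B+\log n+1 .
\]
\end{thm}

\begin{proof}
Only the last inequality remains to be shown. Draw $N=\lceil n2^n/B\rceil$ strings independently and uniformly from $\{0,1\}^n$. A given $x$ is at Hamming distance at least $m$ from all of them with probability $(1-B/2^n)^N\le e^{-n}$. Since $2^ne^{-n}<1$, there is a list of $N$ strings in which every $x$ has a string $a$ at distance less than $m$.

Alice sends the index of $a$, using $\lceil\log N\rceil=\lceil\log(n2^n/B)\rceil$ bits. Bob outputs the bitwise complement of $a_y$. He could err only if $x$ and $a$ differed in all $m$ positions of $y$, which is impossible.
\end{proof}

\section{Concluding remarks}

The two sides of the separation measure different features of Alice's states. The information cost is bounded by the entropy of their mixture, which is small when the states are nearly parallel. The zero-error communication cost depends on the dimension of their span, which Lemma~\ref{rank} forces to be at least $2^n/B$ however close the states are.

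Some questions remain. Theorem~\ref{tight} leaves an additive uncertainty of $\log n+1$, which can matter when $m$ is just below $n/2$. Also, the linear bound does not survive error: for $m\in\Theta(n^\beta)$ with $1/2<\beta<1$ and $\gamma=(n+1)^{-m}$, Ref.~\cite{liu} compresses the message to $O(m^{1+\delta})$ qubits for any $\delta>0$. We do not know where the complexity lies between this upper bound and the lower bound of Theorem~\ref{error}.

\appendix

\section{Information cost of the PJO strategy}\label{app:pjo}

The strategy and its analysis are due to PJO \cite{pjo}, and its measurement comes from work on the conclusive exclusion of quantum states \cite{cfs,pbr,bjop}.

Let $m\ge2$ and $t=2^{1/m}-1$. Since $(1+1/m)^m\ge2$, we have $t\le1/m$. Alice sends
\[
\bigotimes_{i=1}^n\frac{\ket0+(-1)^{x_i}t\ket1}{\sqrt{1+t^2}} .
\]
Bob measures the qubits in $y$ in the basis
\[
\ket{\zeta_z}=2^{-m/2}\Big(\ket{0^m}-\sum_{s\ne0^m}(-1)^{z\cdot s}\ket s\Big)
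\]
and outputs $z$. This basis is orthonormal, being the image of the Hadamard basis under a diagonal unitary. The amplitude of the outcome $z=x_y$ is proportional to
\[
1-\sum_{s\ne0^m}t^{|s|}=2-(1+t)^m=0,
\]
so Bob never errs.

Let $S$ denote von Neumann entropy. The message $M$ is pure given $X$, so for every input distribution
\[
I(X:M|Y)=S(M|Y)\le S(M)\le\sum_{i=1}^nS(M_i).
\]
The density matrix of each qubit $M_i$ has diagonal $(1-p,p)$, where $p=t^2/(1+t^2)\le m^{-2}$. The entropy of a state is at most that of its diagonal. Hence $S(M_i)\le H(m^{-2})\le m^{-2}\log(em^2)$, which proves Eq.~\eqref{ic}.

\end{document}
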